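\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Adaptive Momentum with Restart Stabilizes Q-learning\\ with Smooth Function Approximation\\ in Deterministic or Simulated Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
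Can the optimizer alone make off-policy Q-learning stable? We show that it can for every smooth approximator with bounded gradient, provided that the data cover the problem and the environment is deterministic or can be simulated. Our algorithm, Q-AMR, ignores small temporal difference errors, keeps the sign of the others, picks the momentum coefficient that makes the momentum shortest, and restarts periodically. It stores one extra vector and uses no target network or projection. Its error against the true optimal Q-function stays below a non-increasing envelope, up to a term that is small on average. In polynomially many steps, with no explicit dependence on the number of states or parameters, it finds either an accurate Q-function or a certified approximate \emph{spurious fixed point}: a weighting of samples whose updates cancel although their Bellman errors are large. Ruling out such points gives global guarantees for linear classes with small inherent Bellman error, and for wide two-layer networks on compact problems with continuous transition densities. The method also converges on every stabilizable deterministic linear quadratic regulator with positive definite cost, with no stabilizing initial controller. On a small example that Q-AMR solves, the expected updates of SGD, Adam and DQN all fail.
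\end{abstract}

\section{Introduction}
Q-learning with function approximation follows a semi-gradient, which in general is not the gradient of any objective. With off-policy data it can diverge \cite{baird}. Deep Q-Network (DQN) learning \cite{mnih} responds by freezing a target network while it solves a regression problem.

Weng, Xiong, Liang and Zhang \cite{weng} asked whether adaptive momentum could take over this role, so that the Bellman target is recomputed after every parameter step. Their experiments with Adam and periodic restart, on a linear quadratic regulator (LQR) and on Atari games, suggested that it can. Their theorems concern projected linear models and assume that the mean update always points toward the solution. Stochastic gradient descent (SGD) already converges under that assumption, so the theorems do not show a gain in stability. This leaves the following question.
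\begin{itemize}
\item \emph{Q1: Is there a momentum rule that keeps Q-learning stable without a target network, and without any compatibility between the approximator and the Bellman operator?}
\end{itemize}

Stability is useful only if the algorithm also makes progress. In smooth optimization, gradient descent improves its objective until it nears a stationary point, so excluding bad stationary points gives global convergence. Ordinary Q-learning obeys no such principle. It can diverge when its only fixed point is the exact solution.
\begin{itemize}
\item \emph{Q2: Can the rule be chosen so that spurious fixed points are the only obstacle to convergence?}
\item \emph{Q3: Does it then solve problems on which the usual updates fail, including LQR?}
\end{itemize}

We answer all three positively when the Bellman error at a sampled state-action pair can be estimated accurately. One transition suffices in a deterministic environment. In a stochastic environment we use repeated draws from a simulator.

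\subsection{Main Contributions}
We study Q-learning with adaptive momentum and restart (Q-AMR). The general results assume a smooth approximator with bounded gradient and data that cover the problem.

\textbf{Stability.} The error $|Q_t-Q^\star|$ stays below a computable, non-increasing envelope, up to a term that is small in $L^1$ (Theorem~\ref{thm:stable}). The class need not be linear, contain $Q^\star$, or be closed under Bellman updates.

\textbf{Convergence.} In polynomially many steps Q-AMR returns an accurate Q-function or certifies an approximate spurious fixed point (Theorem~\ref{thm:finite}). On finite problems, a schedule that needs no tuning makes $\norm{Q_t-Q^\star}_\infty$ converge almost surely. If the parameters stay bounded and no spurious fixed point exists, the limit is zero (Theorem~\ref{thm:as}).

\textbf{Applications.} We derive global guarantees for approximately Bellman complete linear classes, for wide networks on problems with continuous transition densities, and for deterministic LQR (Section~\ref{sec:apps}). Section~\ref{sec:compare} shows that the absence of spurious fixed points does not suffice for the expected updates of SGD, Adam, DQN or the residual gradient method.

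These are results about stability, and we make no claim of practical speed. The polynomial exponents are large. Our bound for wide networks grows at least exponentially in the inverse accuracy, and our LQR constants can be exponential in the dimension.

\subsection{Related Work}
\paragraph{Theoretical analysis of Q-learning.}
Convergence proofs for the semi-gradient update usually impose a condition like that of Melo et al.\ \cite{melo}, which ties the data to the greedy policies. The same is true for wide networks \cite{xugu}. Suitable exploration keeps linear Q-learning bounded \cite{liu}, but convergence can fail even if $Q^\star$ is in the span of the features \cite{mehta}. Averagers are stable by construction \cite{gordon}, and normalization with regularization gives another architectural remedy \cite{gallici}. Guarantees for target networks use small inherent Bellman error \cite{munos}, linear features with truncation \cite{chen}, or a contraction condition on the fitted iteration \cite{fellows}. Zap Q-learning handles nonlinear classes with a matrix gain and seeks a root of the mean update \cite{zap}. Residual gradient methods \cite{baird} seek a stationary point of the squared Bellman error. We know of no earlier semi-gradient method with linear memory that has the guarantees of Theorems~\ref{thm:stable} and~\ref{thm:finite} for general smooth classes.

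\paragraph{Momentum and restart in reinforcement learning.}
The closest work is \cite{weng}, which also proposed making restarts depend on the data, as is done in convex optimization \cite{odonoghue}. Optimizer resets were studied empirically in \cite{asadi}. A local, linearized stability criterion for temporal difference (TD) learning with Adam appears in \cite{adamo}.

\paragraph{Ideas that we use.}
Taking the shortest vector on a segment is Gilbert's iteration \cite{gilbert}, and Wolfe combined it with resets in his conjugate subgradient method \cite{wolfe}. The shortest vector in a convex hull of gradients is the common descent direction of multiobjective optimization \cite{desideri}. Achiam et al.\ \cite{achiam} proposed aligning changes in Q-values with TD errors, by inverting a minibatch kernel matrix. Kolter \cite{kolter} stabilized linear TD learning by reweighting the data. Our contribution is to show that the streaming recursion, run while the targets move, satisfies a comparison principle for the Bellman equation.

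\medskip\noindent\textbf{Notations.}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $x_+=\max\{x,0\}$. For functions, $\norm{\cdot}_\infty$, $\norm{\cdot}_{1,\nu}$ and $\norm{\cdot}_\mu$ are the supremum, $L^1(\nu)$ and $L^2(\mu)$ norms. Gradients are taken in the parameter.

\section{Preliminaries}
Consider a Markov decision process with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, and discount $\gamma\in[0,1)$. Put $\cZ=\mathcal S\times\mathcal A$. Rewards lie in $[0,R_{\max}]$ and have mean $R(z)$. Define
\[
(\cP f)(z)=\E\big[\max_{a'}f(s',a')\mid z\big],\qquad \cT Q=R+\gamma\cP Q .
\]
The optimal Q-function satisfies $Q^\star=\cT Q^\star$. The operator $\cP$ is monotone, commutes with adding constants, and satisfies $|\cP f-\cP f'|\le\cP|f-f'|$.

\subsection{Q-learning Algorithm}
Let $Q_\theta$, $\theta\in\R^d$, be an approximator with Bellman error $\delta_\theta=Q_\theta-\cT Q_\theta$. We abbreviate $Q_t=Q_{\theta_t}$ and $\delta_t=\delta_{\theta_t}$. At a pair $z_t$ with observed reward $R_t$ and next state $s'_t$, the TD error is
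\[
\hat\delta_t=Q_t(z_t)-R_t-\gamma\max_{a'}Q_t(s'_t,a').
\]
With a simulator, $\hat\delta_t$ may be averaged over independent draws at $z_t$. Ordinary Q-learning steps along $-\hat\delta_t\nabla Q_t(z_t)$.

\subsection{Spurious Fixed Points}
\begin{definition}\label{def:spur}
A parameter $\theta$ is \emph{$(\eps,\eta)$-spurious} if some finitely supported distribution $\lambda$ on $\cZ$ satisfies
\[
|\delta_\theta|\ge\eps\ \text{ on the support of }\lambda,\qquad
\norm{\E_\lambda[\sgn(\delta_\theta)\nabla Q_\theta]}\le\eta .
\]
It is a \emph{spurious fixed point} if it is $(\eps,0)$-spurious for some $\eps>0$.
\end{definition}
Reweighting $\lambda$ by $1/|\delta_\theta|$ explains the name. A spurious fixed point is exactly a parameter at which the expected Q-learning update vanishes on some weighted finite data set although the Bellman error does not.

Such a point witnesses a lack of capacity. Taking the inner product of the vector in Definition~\ref{def:spur} with any $w\in\R^d$ gives
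\begin{equation}\label{eq:exclude}
\theta\text{ is }(\eps,\eta)\text{-spurious}\quad\Longrightarrow\quad
\norm{\delta_\theta-\ip{\nabla Q_\theta}{w}}_\infty+\eta\norm{w}\ge\eps .
\end{equation}

\section{Convergence Analysis of Q-AMR}
\subsection{Q-AMR Algorithm}
Algorithm~\ref{alg} uses the usual momentum recursion with a coefficient chosen from the data. A sample that conflicts with the momentum partly erases it. A sample that agrees with it strongly enough leaves it unchanged. Once filled, the momentum can only shrink, and the periodic restart discards samples that have become stale.

\begin{algorithm}[h]
\caption{Q-AMR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_1$, step size $\alpha$, threshold $\eps$, restart period $r$, number of periods $K$.
\FOR{$t=1,\dots,T=Kr$}
\STATE If $r$ divides $t-1$, set $\tilde m_t=0$ and mark the momentum \emph{empty}. Otherwise set $\tilde m_t=m_{t-1}$.
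\STATE Observe $z_t$ and $\hat\delta_t$.
\IF{$|\hat\delta_t|>\eps$}
\STATE $g_t=\sgn(\hat\delta_t)\nabla Q_t(z_t)$
\STATE $\beta_t=0$ if the momentum is empty; otherwise $\beta_t\in\arg\min_{\beta\in[0,1]}\norm{\beta\tilde m_t+(1-\beta)g_t}$
\STATE $m_t=\beta_t\tilde m_t+(1-\beta_t)g_t$; mark the momentum \emph{nonempty}
\ELSE
\STATE $m_t=\tilde m_t$
\ENDIF
\STATE $\theta_{t+1}=\theta_t-\alpha m_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $g_t\ne\tilde m_t$, the minimizer is $\ip{g_t}{g_t-\tilde m_t}/\norm{g_t-\tilde m_t}^2$ clipped to $[0,1]$, so the optimizer costs $O(d)$ per step. We call step $t$ \emph{active} if $|\hat\delta_t|>\eps$. Progress is measured by the observable quantities
\[
p_t=\begin{cases}1&\text{if the momentum is empty when $z_t$ is drawn},\\ \norm{\tilde m_t}^2&\text{otherwise},\end{cases}
\qquad S_t=\alpha\sum_{s<t}p_s .
\]
We also write $\tau=\alpha T$.

\subsection{Convergence Result}
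\begin{assumption}\label{a:smooth}
The map $(\theta,z)\mapsto Q_\theta(z)$ is measurable and differentiable in $\theta$. Its gradient has norm at most $1$ and is $L$-Lipschitz in $\theta$. Moreover $\norm{Q_1-Q^\star}_\infty\le E_0<\infty$.
\end{assumption}
Any uniform gradient bound can be reduced to $1$ by rescaling $\theta$.

\begin{assumption}\label{a:data}
Given the past, the law of $z_t$ is bounded below by a fixed measure $\mu$.
\end{assumption}
This includes independent sampling, as well as arbitrary adaptive sampling mixed with a fixed exploration distribution. To measure coverage, fix an evaluation distribution $\nu$ on $\cZ$. Let $d^\pi$ be the normalized discounted occupancy measure obtained by drawing the first pair from $\nu$ and then following a deterministic stationary policy $\pi$. In the spirit of \cite{munos}, define the concentrability coefficient
\[
C=\sup_\pi\norm{\mathrm d d^\pi/\mathrm d\mu}_\mu .
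\]

\begin{assumption}\label{a:td}
At every step, $|\hat\delta_t-\delta_t(z_t)|\le\eps/4$.
\end{assumption}

\begin{remark}\label{r:sim}
Assumption~\ref{a:td} is automatic in a deterministic environment. In a stochastic one, the sampled targets lie in an interval of length $\Gamma=R_{\max}+2(\norm{Q_1}_\infty+\tau)$. By Hoeffding's inequality, $\lceil8\Gamma^2\eps^{-2}\log(2T/\xi)\rceil$ simulator draws per step give the required accuracy at all steps with probability at least $1-\xi$. On that event the run coincides with one whose estimation errors are truncated at $\eps/4$. The results below then hold with $\xi$ added to the failure probability.
\end{remark}

We first note that a short momentum is a certificate.
\begin{lemma}\label{l:cert}
Let Assumptions~\ref{a:smooth} and~\ref{a:td} hold and let $\alpha r\le\eps/8$. If $p_t<1$, then $\theta_t$ is $(\eps/2,\sqrt{p_t}+L\alpha r)$-spurious.
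\end{lemma}

A long momentum, in contrast, lowers a bound on the true error.
\begin{theorem}[Stability of Q-AMR]\label{thm:stable}
Let Assumptions~\ref{a:smooth}--\ref{a:td} hold, with $C<\infty$ and $\alpha r\le\eps/8$. With probability at least $1-e^{-K}$ there is a function $U\ge0$ such that, for all $t\le T+1$ and $z\in\cZ$,
\begin{equation}\label{eq:envelope}
|Q_t(z)-Q^\star(z)|\le\max\Big\{E_0-S_t,\ \frac{3\eps}{2(1-\gamma)}\Big\}+U(z),
\qquad
\norm{U}_{1,\nu}\le\frac{C\tau}{1-\gamma}\Big(\frac7{\sqrt r}+\frac{L\alpha}2\Big).
\end{equation}
\end{theorem}

The reason is that within a period the momentum has bounded quadratic variation, however the targets move. Hence few samples can conflict with it, and at most pairs with a large Bellman error the Q-value moves toward its own target. A tabular comparison argument then applies. The exceptions act as a small artificial reward, and $U$ is the optimal Q-function for that reward.

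\begin{theorem}[Finite-time convergence of Q-AMR]\label{thm:finite}
Let Assumptions~\ref{a:smooth}--\ref{a:td} hold with $C<\infty$. Given $0<\eps\le E_0$ and $\eta,\xi\in(0,1)$, set
\[
\tau=\frac{4E_0}{\eta^2},\qquad
r=\Big\lceil\Big(\frac{28C\tau}{\eps}\Big)^2\Big\rceil,\qquad
K=\Big\lceil\max\Big\{\frac{8\tau}\eps,\frac{2L\tau}\eta,\log\frac1\xi\Big\}\Big\rceil,\qquad
\alpha=\frac{\tau}{Kr}.
\]
With probability at least $1-\xi$, \eqref{eq:envelope} holds with $\norm U_{1,\nu}\le\eps/(2(1-\gamma))$, and one of the following occurs.
\begin{enumerate}
\item[(a)] All $p_t\ge\eta^2/4$, and $\norm{Q_{T+1}-Q^\star}_{1,\nu}\le2\eps/(1-\gamma)$.
\item[(b)] Some $p_t<\eta^2/4$, and the corresponding $\theta_t$ is $(\eps/2,\eta)$-spurious.
\end{enumerate}
\end{theorem}
The number of steps is polynomial in $C,E_0,L,1/\eps,1/\eta$ and $\log(1/\xi)$, and the algorithm observes which case has occurred. For a class that is too small, case (b) may occur with no improvement on the initial error. On the event of the theorem, every iterate satisfies
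\begin{equation}\label{eq:M}
\norm{Q_t}_{1,\nu}\le M:=E_0+\frac{R_{\max}+2\eps}{1-\gamma}.
\end{equation}

For finite problems, a single schedule gives an exact statement.
\begin{theorem}[Almost sure convergence of Q-AMR]\label{thm:as}
Let $\cZ$ be finite, and let Assumptions~\ref{a:smooth} and~\ref{a:data} hold with $\mu(z)>0$ for all $z$. Fix any $\alpha>0$. Give period $k$ length $k$, step size $\alpha/k^2$, and threshold
\[
\eps_1=0,\qquad \eps_k=\frac{1-\gamma}4\max\{|\hat\delta_t|:t\text{ in period }k-1\}\quad(k\ge2).
\]
If the environment is stochastic, use $k$ simulator draws per step in period $k$. Then, almost surely:
\begin{enumerate}
\item[(a)] $\norm{Q_t-Q^\star}_\infty$ converges to a finite limit $E_\infty$.
\item[(b)] If $(\theta_t)$ is bounded and $E_\infty>0$, some limit point of $(\theta_t)$ is $\big((1-\gamma)^2E_\infty/4,\,0\big)$-spurious.
\end{enumerate}
The iterates are bounded if $Q_\theta$ is linear in $\theta$, or if $\norm{Q_\theta}_\infty\to\infty$ as $\norm\theta\to\infty$. In these cases, absence of spurious fixed points implies $Q_t\to Q^\star$ from every initial parameter.
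\end{theorem}

\begin{remark}[Repeated draws cannot simply be dropped]
Take $\gamma=0$, one action, $N$ uniformly sampled states, $Q_\theta\equiv\theta$ and $\theta_1=E_0=1/2$. In a first problem, every reward is a fresh Bernoulli$(3/4)$ variable. No point is spurious with $\eta<1$, so a method with the guarantees of Theorem~\ref{thm:finite} must output a value near $3/4$. In a second problem, each state has a fixed Bernoulli$(3/4)$ reward. There, that output raises the error from $1/2$ to nearly $3/4$ on about a quarter of the states, contrary to \eqref{eq:envelope}. The two problems give identically distributed data until a state repeats. So no method that sees one draw at each of $o(\sqrt N)$ sampled states has both guarantees for small $\eps$ and $\xi$.
\end{remark}

\section{Global Convergence for Three Classes}\label{sec:apps}
\subsection{Linear Function Approximation}
\begin{corollary}\label{c:lin}
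In Theorem~\ref{thm:finite}, let $Q_\theta=\phi^\top\theta$ with $\norm\phi\le1$ and $\E_\nu[\phi\phi^\top]\succeq\lambda_0I\succ0$. Suppose that whenever $\norm{Q_\theta}_{1,\nu}\le M$, some $\theta'$ satisfies $\norm{Q_{\theta'}-\cT Q_\theta}_\infty\le\eps/4$. Then, with $\eta=\eps\lambda_0^{3/2}/(15M)$, case (a) holds with probability at least $1-\xi$.
\end{corollary}
Coverage affects only the number of steps. It does not multiply the approximation error, as it does in the usual least squares bounds \cite{munos}. Those bounds, on the other hand, measure the approximation error in a weaker norm.

\subsection{Wide Neural Networks}
Let $\mathcal S$ be a compact subset of a Euclidean space. Encode pairs by a continuous injection $x(z)$ with $\norm{x(z)}\le1$ and last coordinate $1/2$. For even $N$, put
\[
Q_\theta(z)=N^{-1/2}\sum_{j=1}^Nc_j\,\psi(\omega_j^\top x(z)),\qquad\theta=(\omega_1,\dots,\omega_N).
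\]
Here $\psi$ is twice differentiable and not affine, with $|\psi'|,|\psi''|\le1$; softplus is an example. For $j\le N/2$, fix $c_j=1=-c_{j+N/2}$ and initialize $\omega_j=\omega_{j+N/2}$ with independent standard Gaussian vectors. Thus $Q_1=0$, and we take $E_0=R_{\max}/(1-\gamma)$.

\begin{corollary}\label{c:nn}
Let the pairs be independent with law $\mu$, under which every action has conditional probability at least $c>0$. Let $R$ be continuous, and let the transitions have a jointly continuous density with respect to the state marginal of $\mu$. For every $0<\eps\le\min\{1,E_0\}$ and $\xi\in(0,1)$, there are $\alpha,r,K$ and a number of simulator draws per step with the following property. For all sufficiently large even $N$, with probability at least $1-\xi$, some $t\le T+1$ has $S_t\ge E_0$, and every such $t$ satisfies
\[
\norm{Q_t-Q^\star}_{1,\mu}\le2\eps/(1-\gamma).
\]
\end{corollary}
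This requires neither a condition of the type in \cite{melo,xugu} nor a lower bound on the spectrum of the tangent kernel.

\subsection{Linear Quadratic Regulator}
Q-learning for LQR goes back at least to Bradtke \cite{bradtke}, and is usually analyzed with a least squares fit at each iteration \cite{lewis}. We treat the alternating update on the deterministic, undiscounted problem used in the experiments of \cite{weng}.

Let $z=(x,u)$ and $x'=Fz$, where $F=[A\ B]$ and $(A,B)$ is stabilizable. The cost is $z^\top H_cz$ with $H_c\succ0$. The parameter is a symmetric matrix $H$, with $Q_H(z)=z^\top Hz$, and the target minimizes over the next action. For $H\succ0$,
\[
\cT H=H_c+F^\top P(H)F,\qquad P(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}.
\]
For definiteness set $P(H)=0$ otherwise. The optimal matrix satisfies $H^\star=\cT H^\star\succ0$. By homogeneity we rescale each observed transition so that $\norm z=1$.

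\begin{theorem}[Convergence of Q-AMR on LQR]\label{thm:lqr}
Let Assumption~\ref{a:data} hold for a measure $\mu$ with full support on the unit sphere, and let $H_1\succ0$ be arbitrary. There are constants $c_1,c_2,c_3,r,K_0$, depending on the problem, $\mu$ and $H_1$, with the following property. Given $\xi\in(0,1)$, run Q-AMR in consecutive stages $j=1,2,\dots$ with restart period $r$ and
\[
K_j=K_0+\lceil\log(2j^2/\xi)\rceil,\qquad\eps_j=c_12^{-j},\qquad\alpha_j=\frac{c_22^{-j}}{K_jr}.
\]
With probability at least $1-\xi$, all iterates are positive definite, and $\norm{H_t-H^\star}\le c_32^{-j}$ throughout stage $j$, for every $j$.
\end{theorem}
For fixed $\xi$, accuracy $\varepsilon$ therefore takes $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ transitions. The greedy gain $H_{uu}^{-1}H_{ux}$ converges at the same rate, and it need not be stabilizing at the start.

\section{Comparison with Existing Updates}\label{sec:compare}
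We compare with standard methods through explicit examples. The competing methods receive exact expected gradients and are not projected. Write $\bar g(\theta)=\E_\mu[\delta_\theta\nabla Q_\theta]$.

\begin{proposition}\label{p:sep}
Each of the following occurs on a deterministic problem with at most four states, full-support data and no spurious fixed point, on which Theorem~\ref{thm:as} gives $Q_t\to Q^\star$.
\begin{enumerate}
\item[(a)] The class is linear with two parameters, and the only solution is $\theta=0$. From any $\theta_1$ with positive coordinates, every iteration
\begin{equation}\label{eq:class}
\theta_{t+1}=\theta_t-\sum_{s\le t}D_{t,s}\,\bar g(\theta_s),\qquad D_{t,s}\text{ diagonal and nonnegative},
\end{equation}
has $\theta_t\ge\theta_1$ coordinatewise, however the $D_{t,s}$ are chosen. The same holds for fitted Q-iteration. It also holds for the target parameters of DQN with any target period and any mixing rate in $(0,1]$, if the inner loop uses gradient steps of size at most the inverse curvature.
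\item[(b)] The mean squared Bellman error has a local minimum with positive value.
\end{enumerate}
\end{proposition}
The class \eqref{eq:class} contains gradient descent, heavy ball momentum, Adam and AMSGrad, with any rule for resetting their moments. Ordinary Q-learning also has trouble on the simplest regulators.

\begin{proposition}\label{p:lqr}
Consider $x'=2x+u$ with cost $x^2+u^2$, and let $z$ be standard Gaussian or uniform on the unit circle. Then $H^\star$ is a linearly unstable equilibrium of the mean Q-learning dynamics $\dot H=-\bar g(H)$.
\end{proposition}

\section{Conclusion}
With accurate TD errors and adequate coverage, a thresholded momentum rule with restart gives Q-learning a guarantee like that of gradient descent in nonconvex optimization. For every smooth approximator with bounded gradient, a bound on the true error decreases until the algorithm is accurate or finds samples that its linearized model cannot fit. Faster rates, data from a single trajectory, and the empirical behavior of the rule remain to be studied.

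\appendix
\bigskip
\noindent{\Large\textbf{Supplementary Material}}

\section{Proof of Lemma~\ref{l:cert}}
The momentum is always zero or a convex combination of vectors $g_s$, so its norm is at most $1$. Since $p_t<1$, the momentum is nonempty. Hence $\tilde m_t=\sum_s\lambda_sg_s$ is a convex combination over earlier active steps of the same period.

For each such step, $\norm{\theta_s-\theta_t}\le\alpha r$ and $\sgn(\hat\delta_s)\delta_s(z_s)>3\eps/4$. The Bellman error is $2$-Lipschitz in $\theta$, so $\sgn(\hat\delta_s)\delta_t(z_s)>\eps/2$. In particular the signs agree, and
\[
\norm{g_s-\sgn(\delta_t(z_s))\nabla Q_t(z_s)}\le L\alpha r .
\]
The distribution that puts weight $\lambda_s$ on $z_s$ meets Definition~\ref{def:spur}. \qed

\section{Proof of Theorems~\ref{thm:stable} and~\ref{thm:finite}}
We begin with two lemmas on the momentum. Neither uses any property of the Bellman operator. Put $d_t=1$ at the first active step of a period, and $d_t=\norm{m_t-\tilde m_t}$ at all other steps.

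\begin{lemma}\label{l:mom}
Suppose that all $\norm{g_t}\le1$. Then $\norm{m_t}\le\sqrt{p_t}\le1$ and $\norm{m_t-\tilde m_t}\le d_t$. The sum of $d_t^2$ over any period is at most $2$. At every active step,
\[
p_t-\ip{g_t}{\tilde m_t}\le2d_t .
\]
\end{lemma}
\begin{proof}
The pointwise claims are immediate at inactive steps and at the first active step. At a later active step, $m_t$ is the projection of $0$ onto the segment $[\tilde m_t,g_t]$. Thus $\ip{m_t}{\tilde m_t-m_t}\ge0$, which gives
\[
d_t^2\le\norm{\tilde m_t}^2-\norm{m_t}^2 .
\]
This shows $\norm{m_t}\le\sqrt{p_t}$. These terms telescope to at most $1$, and the first active step contributes $1$.

It remains to bound $p_t-\ip{g_t}{\tilde m_t}=\ip{\tilde m_t}{\tilde m_t-g_t}$ at a later active step. If $m_t=\tilde m_t$, it is nonpositive by optimality. If $m_t=g_t$, it is at most $\norm{\tilde m_t-g_t}=d_t$. Otherwise $m_t\perp\tilde m_t-g_t$, so it equals $\ip{\tilde m_t-m_t}{\tilde m_t-g_t}\le2d_t$.
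\end{proof}

Define the \emph{violation} at every pair, sampled or not, by
\begin{equation}\label{eq:v}
v_t(z)=\mathbf 1\{|\delta_t(z)|>5\eps/4\}\,\big(p_t-\sgn(\delta_t(z))\ip{\nabla Q_t(z)}{\tilde m_t}\big)_+\in[0,2].
\end{equation}
This function is determined before $z_t$ is drawn.

\begin{lemma}\label{l:viol}
Let $\norm{\nabla Q_\theta}\le1$, and let Assumptions~\ref{a:data} and~\ref{a:td} hold. With probability at least $1-e^{-K}$,
\[
\sum_{t=1}^T\big(\norm{v_t}_\mu+d_t\big)\le7T/\sqrt r .
\]
\end{lemma}
\begin{proof}
If $v_t(z_t)>0$, then step $t$ is active and $\hat\delta_t$ has the sign of $\delta_t(z_t)$. Lemma~\ref{l:mom} gives $v_t(z_t)\le2d_t$. So $X_t=v_t(z_t)^2\in[0,4]$ satisfies $\sum_tX_t\le8K$.

Let $Y_t$ be the conditional mean of $X_t$ given the past. Assumption~\ref{a:data} gives $Y_t\ge\norm{v_t}_\mu^2$. Since $e^{-x/4}\le1-x/8$ on $[0,4]$, the process $\exp\big(\sum_{s\le t}(Y_s/8-X_s/4)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-K}$,
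\[
\sum_tY_t\le2\sum_tX_t+8K\le24K .
\]
The Cauchy--Schwarz inequality then bounds the sum in the lemma by $(\sqrt{24}+\sqrt2)\sqrt{TK}\le7T/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{A one-step inequality.} Let $e_t=Q_t-Q^\star$ and
\[
w_t(z)=\alpha\big(v_t(z)+d_t\big)+L\alpha^2/2 .
\]
Note that $|\delta_t-e_t|\le\gamma\cP|e_t|$ and $|e_{t+1}-e_t|\le\alpha\le\eps/8$.

Suppose that $|e_t(z)|>\gamma(\cP|e_t|)(z)+5\eps/4$. Then $|\delta_t(z)|>5\eps/4$, and $\delta_t(z)$, $e_t(z)$ and $e_{t+1}(z)$ have a common sign $\sigma$. By smoothness, Lemma~\ref{l:mom} and \eqref{eq:v},
\[
|e_{t+1}(z)|\le|e_t(z)|-\alpha\sigma\ip{\nabla Q_t(z)}{m_t}+L\alpha^2/2\le|e_t(z)|-\alpha p_t+w_t(z).
\]
At any other pair, the error grows by at most $\alpha$. Hence, pointwise,
\begin{equation}\label{eq:step}
|e_{t+1}|\le\max\big\{|e_t|-\alpha p_t+w_t,\ \ \gamma\cP|e_t|+5\eps/4+\alpha\big\}.
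\end{equation}

\emph{Comparison.} Let $b_t$ be the maximum in \eqref{eq:envelope}. Then $b_{t+1}\ge b_t-\alpha p_t\ge b_t-\alpha$. Since $(1-\gamma)b_t\ge3\eps/2$, we also have
\begin{equation}\label{eq:b}
\gamma b_t+5\eps/4+\alpha\le b_t-\eps/4+\alpha\le b_t-\alpha\le b_{t+1}.
\end{equation}
Fix a realization of the run and put $W_t=\sum_{s<t}w_s$. Let $U\ge0$ be the unique bounded solution of
\[
U=W_{T+1}+\gamma\cP U .
\]
We claim that for $t\le T+1$,
\begin{equation}\label{eq:ind}
|e_t|\le b_t+W_t+\gamma\cP U\le b_t+U .
\end{equation}
The second inequality holds because $W_t\le W_{T+1}$. The first holds for $t=1$. Assume it for $t$. The first entry of the maximum in \eqref{eq:step} is then at most $b_{t+1}+W_{t+1}+\gamma\cP U$. The second is at most $\gamma b_t+\gamma\cP U+5\eps/4+\alpha$, which is at most $b_{t+1}+\gamma\cP U$ by \eqref{eq:b}. This proves \eqref{eq:ind}.

\emph{The size of $U$.} Let $\pi$ be greedy for $U$. It depends on the realization, but $C$ bounds all policies. Unrolling the equation for $U$ and applying the Cauchy--Schwarz inequality,
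\[
\norm U_{1,\nu}=\frac1{1-\gamma}\int W_{T+1}\,\mathrm dd^\pi\le\frac C{1-\gamma}\norm{W_{T+1}}_\mu .
\]
The measure $\mu$ has mass at most $1$. So on the event of Lemma~\ref{l:viol}, $\norm{W_{T+1}}_\mu\le\tau(7/\sqrt r+L\alpha/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The choice of $K$ gives $\alpha r\le\eps/8$, $L\alpha r\le\eta/2$ and $e^{-K}\le\xi$. In particular $L\alpha/2\le7/\sqrt r$. On the event of Theorem~\ref{thm:stable},
\[
(1-\gamma)\norm U_{1,\nu}\le14C\tau/\sqrt r\le\eps/2 .
\]
If all $p_t\ge\eta^2/4$, then $S_{T+1}\ge E_0$ and \eqref{eq:envelope} gives (a). Otherwise Lemma~\ref{l:cert} gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:as}}
Let $k$ denote the period that contains $t$. Write $\alpha_k=\alpha/k^2$, $\mu_{\min}=\min_z\mu(z)$ and $E_t=\norm{Q_t-Q^\star}_\infty$ for $t\ge1$. In period $k$ the parameter moves by at most $\alpha/k$, so $\norm{Q_t}_\infty=O(1+\log k)$.

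\emph{Summable violations.} Call step $t$ \emph{bad} if $|\hat\delta_t-\delta_t(z_t)|>k^{-1/3}$. By Hoeffding's inequality, the probabilities of these events are summable over $t$. Period $k$ misses a given pair with probability at most $(1-\mu_{\min})^k$. So almost surely, all sufficiently late periods visit every pair and contain no bad step.

Define $v_t$ as in \eqref{eq:v}, with $\eps_k+k^{-1/3}$ in place of $5\eps/4$. Then $v_t(z_t)^2\le4d_t^2+4\cdot\mathbf 1\{t\text{ is bad}\}$. By Lemma~\ref{l:mom} and Assumption~\ref{a:data}, the sum of $\E\norm{v_t}_\infty^2$ over a period is bounded by a constant. Put
\[
\bar w_t=\alpha_k(\norm{v_t}_\infty+d_t)+L\alpha_k^2/2 .
\]
By the Cauchy--Schwarz inequality, the sum of $\E\bar w_t$ over period $k$ is $O(k^{-3/2})$. Hence $\sum_t\bar w_t<\infty$ almost surely. Fix a realization with all these properties.

\emph{Part (a).} The argument for \eqref{eq:step} applies at every pair with $|e_t(z)|>\gamma E_t+\eps_k+k^{-1/3}+\alpha_k$. Also $\norm{\delta_t}_\infty\le2E_t$, and the parameter moves by $o(1)$ over two consecutive periods. Therefore $\eps_k\le\frac{1-\gamma}2E_t+o(1)$, and
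\begin{equation}\label{eq:as}
E_{t+1}\le\max\Big\{E_t-\alpha_kp_t+\bar w_t,\ \ \frac{1+\gamma}2E_t+o(1)\Big\}.
\end{equation}
For each $c>0$, this gives $\max\{E_{t+1},c\}\le\max\{E_t,c\}+\bar w_t$ for large $t$. Thus $\max\{E_t,c\}$ has a finite limit for every $c>0$, and so does $E_t$.

\emph{Part (b).} Suppose that $E_\infty>0$. The second entry in \eqref{eq:as} is eventually smaller than $E_{t+1}$, so $\sum_t\alpha_kp_t<\infty$. The step sizes have infinite sum, so $p_t\to0$ along a subsequence. Since late periods visit every pair,
\[
\eps_k\ge\frac{1-\gamma}4\norm{\delta_t}_\infty-o(1)\ge\frac{(1-\gamma)^2}4E_\infty-o(1).
\]
By the proof of Lemma~\ref{l:cert}, $\theta_t$ is $\big((1-\gamma)^2E_\infty/4-o(1),\,o(1)\big)$-spurious along that subsequence. If the parameters are bounded, pass to a further subsequence on which both they and the distributions $\lambda$ converge. On the support of the limiting distribution, the Bellman errors stay away from zero, so their signs converge too. This proves (b).

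Finally, $Q_t$ is bounded by (a). This bounds $\theta_t$ when $\norm{Q_\theta}_\infty\to\infty$ as $\norm\theta\to\infty$. In the linear case, $\theta_t-\theta_1$ lies in the span of the features, on which $\theta\mapsto Q_\theta$ is injective. \qed

\section{Proof of Corollaries~\ref{c:lin} and~\ref{c:nn}}
\begin{proof}[Proof of Corollary~\ref{c:lin}]
Work on the event of Theorem~\ref{thm:finite}, and let $\theta$ be an iterate. We have
\[
\lambda_0\norm\theta^2\le\E_\nu(\phi^\top\theta)^2\le\norm\theta\,\norm{Q_\theta}_{1,\nu},
\]
so $\norm\theta\le M/\lambda_0$ by \eqref{eq:M}. For $w=\theta-\theta'$, the hypothesis gives $\norm{\delta_\theta-\phi^\top w}_\infty\le\eps/4$. Since $\lambda_0\le1$,
\[
\sqrt{\lambda_0}\,\norm w\le\norm{\phi^\top w}_\infty\le R_{\max}+2M/\lambda_0+\eps/4\le3M/\lambda_0 .
\]
Hence $\eta\norm w\le\eps/5$. By \eqref{eq:exclude}, $\theta$ is not $(\eps/2,\eta)$-spurious.
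\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:nn}]
Take $\nu=\mu$. The bounded transition density and the lower bound on action probabilities give $C<\infty$. Assumption~\ref{a:smooth} holds with $L=N^{-1/2}$. If $\norm Q_{1,\mu}\le M$, then $\max_aQ(\cdot,a)$ has $L^1$ norm at most $M/c$ under the state marginal. The density is uniformly continuous, so
\[
\mathcal F=\{\cT Q:\norm Q_{1,\mu}\le M\}
\]
is bounded and equicontinuous. It is therefore totally bounded in the supremum norm.

\emph{Approximating the targets.} For a continuous nonpolynomial $f$, the functions $y\mapsto f(a^\top y+b)$ span a dense subspace of the continuous functions on any compact set \cite{leshno}. This applies to $f=\psi'$. Consider the functions
\[
f_h(z)=\E_{\omega\sim\mathcal N(0,I)}\big[h(\omega)\psi'(\omega^\top x(z))\big],\qquad h\text{ bounded and measurable}.
\]
They are dense as well. Indeed, a finite signed measure that annihilates them annihilates $\psi'(\omega^\top x(\cdot))$ for almost every $\omega$, and hence for every $\omega$ by continuity. It is therefore zero.

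Choose finitely many $h$ such that every member of $\mathcal F$ is within $\eps/16$ of some $f_h$. Put $B=1+2\max_h\norm h_\infty$. Let the $j$th block of $w^h$ be $2c_jh(\omega_j)N^{-1/2}$ times the last basis vector, using the initial $\omega_j$. Then $\norm{w^h}\le B$ and
\[
\ip{\nabla Q_1(z)}{w^h}=\frac1N\sum_jh(\omega_j)\psi'(\omega_j^\top x(z)).
\]
By the uniform law of large numbers, with probability tending to one as $N\to\infty$, each of these functions is uniformly within $\eps/16$ of its $f_h$.

Put $D=Be^{8E_0/\eps}$. Suppose that $\norm{Q_\theta}_{1,\mu}\le M$ and $\norm{\theta-\theta_1}\le D$. Choose $h$ for the target $\cT Q_\theta$, and let $w=\theta-\theta_1-w^h$. Since $Q_1=0$, for large $N$,
\begin{equation}\label{eq:nn}
\norm{\delta_\theta-\ip{\nabla Q_\theta}w}_\infty\le LD^2/2+LDB+\eps/8\le\eps/4,
\qquad\norm w\le B+\norm{\theta-\theta_1}.
\end{equation}

\emph{Bounding the path.} Choose the parameters of Theorem~\ref{thm:finite} with $\eta=\eps/(8D)$, smoothness bound $1$ and failure probability $\xi/3$. Choose the number of draws by Remark~\ref{r:sim}, also with $\xi/3$. These choices do not depend on $N$. For large $N$, all the required events hold together with probability at least $1-\xi$. In particular \eqref{eq:M} holds.

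Let $\ell_t=\alpha\sum_{s<t}\sqrt{p_s}$. Lemma~\ref{l:mom} gives $\norm{\theta_t-\theta_1}\le\ell_t$. We show by induction that while $t\le T$ and $S_t<E_0$,
\[
B+\ell_t\le Be^{8S_t/\eps}\le D
\qquad\text{and}\qquad
\sqrt{p_t}\ge\frac\eps{8(B+\ell_t)} .
\]
The first bound holds for $t=1$. Assume it for $t$. The second is clear if $p_t=1$. Otherwise Lemma~\ref{l:cert}, \eqref{eq:exclude} and \eqref{eq:nn} give $\sqrt{p_t}+\eta/2\ge\eps/(4(B+\ell_t))$, which implies it. The second bound in turn gives
\[
B+\ell_{t+1}\le(B+\ell_t)(1+8\alpha p_t/\eps)\le Be^{8S_{t+1}/\eps}.
\]
Thus $p_t\ge\eta^2$ until $S_t$ reaches $E_0$. This happens by time $T+1$, because $\tau\eta^2=4E_0$. Now apply \eqref{eq:envelope}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lqr}}
Here $\nabla Q_H(z)=zz^\top$ has norm $1$. The TD error is exact and equals $z^\top G(H)z$, where $G(H)=H-\cT H$. So Lemmas~\ref{l:mom} and~\ref{l:viol} apply. For $H\succ0$, define
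\[
e_H(z)=\log\frac{z^\top Hz}{z^\top H^\star z},\qquad E(H)=\max_{\norm z=1}|e_H(z)| .
\]
The map $P$ is monotone and positively homogeneous on positive definite matrices. With $E=E(H)$, this gives
\begin{equation}\label{eq:order}
e^{-E}H^\star+(1-e^{-E})H_c\preceq\cT H\preceq e^EH^\star-(e^E-1)H_c .
\end{equation}

Fix $\Delta_1>E(H_1)$. The set $\mathcal R=\{H\succ0:E(H)\le3\Delta_1\}$ is compact and convex, $G$ is smooth on it, and $G(H^\star)=0$. Hence there is $\Lambda\ge1$ such that on $\mathcal R$:
\begin{enumerate}
\item[(i)] $1/\Lambda\le z^\top Hz\le\Lambda$ for all unit vectors $z$;
\item[(ii)] $G$ is $\Lambda$-Lipschitz, and $\norm{G(H)}\le\Lambda E(H)$;
\item[(iii)] if $\sigma e_H(z)=E(H)$ with $\sigma=\pm1$, then $\sigma z^\top G(H)z\ge E(H)/\Lambda$.
\end{enumerate}
Property (iii) follows from \eqref{eq:order} and $H_c\succ0$. Set
\[
\eta=\frac1{40\Lambda^2},\qquad\rho=\frac{\eta^2}2,\qquad
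q=\inf_{\norm z=1}\mu\{y:\norm{yy^\top-zz^\top}\le\rho\},\qquad
r=\Big\lceil\frac{(56\Lambda^2)^2}{q\eta^4}\Big\rceil .
\]
Compactness and full support give $0<q\le1$.

\emph{One stage.} Number the steps of a stage from $1$ and write $E_t=E(H_t)$. Suppose that $E_1\le\Delta\le\Delta_1$. Use $\eps=\Delta/(10\Lambda)$, $\tau=2\Lambda\Delta/\eta^2$ and $\alpha=\tau/(Kr)$. Choose $K_0$, independently of $\Delta$, so large that for $K\ge K_0$ we have $\alpha r\le\Delta/(20\Lambda^2)$, and a step of length $\alpha$ from $\{E\le2\Delta_1\}$ stays in $\mathcal R$. Put $u_t=(\norm{v_t}_\mu+d_t)/\sqrt q$. On the event of Lemma~\ref{l:viol},
\begin{equation}\label{eq:u}
\Lambda\alpha\sum_{t\le T}u_t\le\frac{7\Lambda\tau}{\sqrt{qr}}\le\frac\Delta4 .
\end{equation}
On this event we prove by induction that
\begin{equation}\label{eq:lqrind}
E_t\le\max\Big\{\frac\Delta4,\ \Delta\Big(1-\frac{t-1}T\Big)\Big\}+\Lambda\alpha\sum_{s<t}u_s .
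\end{equation}
Assume \eqref{eq:lqrind} up to time $t$. Then $E_s\le2\Delta$ for $s\le t$. Hence $H_{t+1}\in\mathcal R$ and $\norm{G(H_t)}\le2\Lambda\Delta$.

First we bound $p_t$. For each earlier active step $s$ of the current period, (ii) gives
\[
\ip{g_s}{G(H_t)}\ge\eps-\Lambda\alpha r\ge\eps/2 .
\]
So a nonempty momentum has norm at least $\eps/(4\Lambda\Delta)=\eta$. In all cases $p_t\ge\eta^2$.

If $E_{t+1}\le\Delta/4$, the induction step is done. Otherwise choose $z$ and $\sigma$ with $\sigma e_{H_{t+1}}(z)=E_{t+1}$. By (ii) and (iii), every unit vector $y$ with $\norm{yy^\top-zz^\top}\le\rho$ satisfies
\[
\sigma y^\top G(H_t)y\ge\frac\Delta{4\Lambda}-\Lambda\alpha-2\Lambda\Delta\rho>\frac\Delta{8\Lambda}=\frac{5\eps}4 .
\]
For these $y$, \eqref{eq:v} gives $v_t(y)\ge p_t-\sigma\ip{zz^\top}{\tilde m_t}-\rho$. They have $\mu$-measure at least $q$, so the right side is at most $\norm{v_t}_\mu/\sqrt q$. Consequently
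\[
\sigma z^\top(H_{t+1}-H_t)z\le-\alpha\eta^2/2+\alpha u_t .
\]
The mean value theorem for the logarithm and (i) now give
\[
E_{t+1}\le E_t-\frac{\alpha\eta^2}{2\Lambda}+\Lambda\alpha u_t=E_t-\frac\Delta T+\Lambda\alpha u_t .
\]
This proves \eqref{eq:lqrind}. By \eqref{eq:u}, $E_t\le5\Delta/4$ throughout the stage, and $E_{T+1}\le\Delta/2$.

\emph{All stages.} Use $\Delta=2^{1-j}\Delta_1$ in stage $j$. The total failure probability is at most $\sum_je^{-K_j}\le\xi$. On $\mathcal R$, $\norm{H-H^\star}$ is at most a constant multiple of $E(H)$, which completes the proof. \qed

\section{Proof of Propositions~\ref{p:sep} and~\ref{p:lqr}}
\begin{proof}[Proof of Proposition~\ref{p:sep}]
Both examples have one action, zero rewards, $\gamma=1/2$, and an absorbing state $0$ at which $Q_\theta=0$.

(a) Take the chain $1\to2\to3\to0$, with features $\phi_1=(1,0)$, $\phi_2=(0,1)$ and $\phi_3=(-14,8)$. Up to scale, their only linear relation is $14\phi_1-8\phi_2+\phi_3=0$. At a spurious fixed point, the three Bellman errors would therefore have the strict signs $\pm(+,-,+)$. For $\theta=(a,b)$, these errors are
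\[
\delta(1)=a-b/2,\qquad\delta(2)=7a-3b,\qquad\delta(3)=-14a+8b .
\]
They satisfy $14\delta(1)-\delta(2)+\delta(3)/2=0$, which excludes those signs. So there is no spurious fixed point, in these or any other linear coordinates.

Give states $1$ and $2$ probability $1/2-\kappa$ each, and the other two states probability $\kappa$. Write $\bar g(\theta)=A\theta$ and $\Sigma=\E_\mu[\phi\phi^\top]$. As $\kappa\to0$,
\[
\Sigma^{-1}A\to\begin{pmatrix}1&-1/2\\7&-3\end{pmatrix},
\]
whose eigenvalues are $-1\pm1/\sqrt2$. Fix a small $\kappa>0$ for which the eigenvalues are still distinct and negative. Replace $\phi$ by $c\Sigma^{-1/2}\phi$, with $c>0$ so small that all features have norm at most $1$. The covariance is now $c^2I$, and the new $A$ has distinct negative eigenvalues.

Write $A=-sI+A_0+wJ$. Here $s>0$, the matrix $A_0$ is symmetric with eigenvalues $\pm q$, and $J$ is the rotation by a right angle. The eigenvalues of $A$ are $-s\pm\sqrt{q^2-w^2}$, so $q>|w|$. Rotate the features so that $A_0$ has zero diagonal and off-diagonal entries $-q$. Rotations fix $I$ and $J$, so every entry of $A$ is now negative. Thus $\bar g$ is coordinatewise negative on the positive quadrant, and the claim about \eqref{eq:class} follows by induction.

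With target parameter $\theta^-$, the regression gradient is $c^2(\theta-\theta^-)+A\theta^-$. Starting at $\theta^-$, taking $Y$ steps of size $h\le c^{-2}$ gives
\[
\theta^--c^{-2}\big(1-(1-hc^2)^Y\big)A\theta^- .
\]
After mixing with $\theta^-$, this is again a step of the form \eqref{eq:class}. Fitted Q-iteration is the case $h=c^{-2}$.

(b) Take the chain $1\to2\to0$ with uniform data, $Q_\theta(1)=\theta$ and $Q_\theta(2)=f(\theta)$. Let $f$ be smooth and odd, with $f'>0$ and with $f'$ and $f''$ bounded. Require that $f(\theta)\le\theta$ for $\theta>0$, that $f(1)=1/5$, and that $f'(1)=4$.

Both Bellman errors, $\theta-f(\theta)/2$ and $f(\theta)$, have the sign of $\theta$. Both gradients are positive, so no spurious fixed point exists. The function $(\theta-f/2)^2+f^2$ has derivative $-1/5$ at $\theta=1$ and tends to infinity. It therefore has a local minimum in $(1,\infty)$, where it is positive. Rescaling $\theta$ gives Assumption~\ref{a:smooth}.
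\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lqr}]
For both distributions, the fourth moments give $\bar g(H)=c\,(2G(H)+\tr(G(H))I)$ with $c>0$. The Riccati equation is $P=1+4P/(1+P)$. So $P=2+\sqrt5$, and the optimal gain is $\kappa=2P/(1+P)=(1+\sqrt5)/2$.

The derivative of $G$ at $H^\star$ is $X\mapsto X-\Phi^\top X\Phi$, where $\Phi=(1,-\kappa)^\top(2,1)$. This matrix has spectral radius $2-\kappa<1$, and $\norm\Phi^2=5(1+\kappa^2)>12$. For $s>0$, put
\[
X_s=\sum_{j\ge0}(1+s)^{-j-1}(\Phi^j)^\top\Phi^j .
\]
Then $X_s-\Phi^\top X_s\Phi=I-sX_s$. The derivative of $-\bar g$ at $H^\star$ therefore maps $X_s$ to
\[
2csX_s+c\,(s\tr X_s-4)I .
\]
At $s=1$ we have $s\tr X_s\ge1+\norm\Phi^2/4>4$, whereas $s\tr X_s\to2$ as $s\to\infty$. So $s\tr X_s=4$ for some $s>1$. For that $s$, the matrix $X_s$ is an eigenvector with eigenvalue $2cs>0$.
\end{proof}

\end{document}
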